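\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\begin{document}
\title{Price of Precision in Approximate MatDot Codes: A Short Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded distributed matrix multiplication (CDMM) lets a user recover a matrix product from any $R$ out of $N$ servers. With each factor split into $p\geq 2$ blocks, the Approximate MatDot (AMD) codes of Jeong et al. reach $R=p$ by placing their evaluation points near zero. Wang, Jia and Jafar showed that, as the number base grows, $\nu$ correct digits of the product then require uploads with at least $p\nu$ digits. Their model treats the coefficients of the answer polynomial as independent bounded scalars with differential entropy bounded below. It takes generic evaluation points, allows downloads no more precise than uploads, and measures mean absolute error. We give a shorter proof of their theorem, valid for every decoder, from one auxiliary polynomial and the chain rule for entropy. It needs no elimination, determinant estimate or sum-set inequality, and it does not use independence. The only genericity required is that the normalized evaluation points of the responding servers have a sum bounded away from zero, which cannot be dropped in general. Under the same condition, the two terms of the polynomial also give the bound for actual matrices and worst-case error, with no probabilistic assumption.
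\end{abstract}

\section{Introduction}
Coded distributed matrix multiplication (CDMM) protects the computation of a product ${\bf UV}$ against slow servers. Each of $N$ servers multiplies a coded share of ${\bf U}$ by a coded share of ${\bf V}$, and the user decodes as soon as $R$ of them have answered. The number $R$ is the {\it recovery threshold}. In Polynomial codes \cite{Poly}, MatDot codes \cite{MatDot} and Entangled Polynomial codes \cite{EP}, the answers are evaluations of a single polynomial. Over the reals these evaluations have finitely many digits. This raises questions of numerical stability \cite{Fahim}, and of how precision trades against the recovery threshold \cite{Tang}.

MatDot codes with $p$ blocks have $R=2p-1$. Jeong et al. \cite{AMD} lowered this to $R=p$, at an arbitrarily small error, with Approximate MatDot (AMD) codes. Wang, Jia and Jafar \cite{WJJ} then counted digits in a Generalized Degrees of Freedom (GDoF) model, recalled in Section \ref{sec:model}. They found that a product with $\nu$ digits needs uploads with $\nu_f,\nu_g\geq p\nu$ digits, which cancels the storage saved by partitioning. Their proof establishes two separate bounds. The first estimates one joint entropy by Gaussian elimination, and another by a generalized Vandermonde determinant. The second tracks the digits that each coefficient contributes to the answers. Its key inequality is explained by a figure, with the rigorous derivation left to the methods of \cite{Sumset}.

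Our contribution is a proof that gives both bounds at once, in the same model and without its independence assumption. We write down a polynomial that is almost zero at the evaluation points of the responding servers, but has a comparatively large coefficient in the position of the desired product. The user cannot tell how much of this polynomial is present in the answers, and the chain rule turns that uncertainty into a lower bound on the error. The theorem is stated in Section \ref{sec:main} and proved in full in Section \ref{sec:app}. Sections \ref{sec:obs} and \ref{sec:num} are complements that the proof does not use.

The statement and the model are due to \cite{WJJ}, as is the use of the Laplace entropy bound to pass from information to error. Division by the polynomial that vanishes at the evaluation points appears in \cite[Sec.~III-B]{AMD}, where it explains achievability. Bounding an error by a perturbation that the data can hardly see is the standard converse method of optimal recovery \cite{MR}, and genie-aided converses are familiar from interference networks \cite{ETW}. In related work, Bini, Lotti and Romani \cite{BLR} balance approximation against rounding in approximate bilinear algorithms. Liu \cite{Liu} recently proved converses for general bilinear formulas with quantized products. These allow arbitrary interval quantizers but assume an affine decoder, whereas the decoder here is arbitrary.

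{\it Notation:} $X_{m:n}=(X_m,\ldots,X_n)$ and $(a)^+=\max(a,0)$. Logarithms are to base $2$. We write $H$ for entropy, $h$ for differential entropy, and $\|\cdot\|_F$ for the Frobenius norm. The coefficients of $x^k$ in the polynomials $X(x),W(x),D(x)$ are $X_k,W_k,D_k$.

\section{Preliminaries}
\subsection{MatDot Codes \cite{MatDot}}
Fix $p\geq2$. Split ${\bf U}$ into column blocks ${\bf U}_{1:p}$ and ${\bf V}$ into row blocks ${\bf V}_{1:p}$, and define
\begin{align}
f(x)=\sum_{j=1}^p{\bf U}_jx^{j-1},\qquad g(x)=\sum_{j=1}^p{\bf V}_jx^{p-j}.
\end{align}
Server $i$ has a real evaluation point $\alpha_i$ and multiplies $f(\alpha_i)$ by $g(\alpha_i)$. It thereby evaluates the {\it answer polynomial}
\begin{align}
X(x)=f(x)g(x)=\sum_{k=0}^{2p-2}X_kx^k.
\end{align}
The desired product is the middle coefficient, $X_{p-1}={\bf UV}$. Exact values at $2p-1$ distinct points determine it.

\subsection{Approximate Computation \cite{AMD}}
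Let $\|{\bf U}\|_F,\|{\bf V}\|_F\leq1$. An AMD code is a MatDot code whose distinct evaluation points have magnitude at most a small multiple of $\epsilon$, the multiple depending on $p$. It is shown in \cite{AMD} that, for small $\epsilon>0$, any $p$ exact answers then determine every entry of ${\bf UV}$ to within $\epsilon$. Our proofs do not use this result.

\section{The Price of Precision in AMD Codes}
\subsection{GDoF Framework}\label{sec:model}
Numbers are written in base $B\geq2$, and precision is measured by exponents of $B$ as $B\to\infty$. We omit the scale factors $B^{\mu_f},B^{\mu_g}$ of \cite{WJJ}, which divide out. Server $i$ receives the entrywise truncations
\begin{align}
{\bf F}_i=\frac{\lfloor B^{\nu_f}f(\alpha_i)\rfloor}{B^{\nu_f}},\qquad
{\bf G}_i=\frac{\lfloor B^{\nu_g}g(\alpha_i)\rfloor}{B^{\nu_g}},\label{eq:upload}
\end{align}
and returns an answer $Y_i$ with $\nu_y$ digits. The evaluation points are
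\begin{align}
\alpha_i=B^{-\delta}\overline{\alpha}_i,\qquad \delta>0,\quad|\overline{\alpha}_i|\leq K.
\end{align}
Label the responding servers $1,\ldots,p$. The assumptions are as follows, where the constants $K\geq1$ and $\Delta\in\mathbb{R}$ do not depend on $B$.
\begin{itemize}
\item[(A1)] The coefficients $X_k$ are random scalars with a joint density, $|X_k|\leq K$, and $h(X_{0:2p-2})\geq\Delta$.
\item[(A2)] $\nu_y\leq\min(\nu_f,\nu_g)$, and each $Y_i$ is an integer multiple of $B^{-\nu_y}$ with $|Y_i-X(\alpha_i)|\leq KB^{-\nu_y}$.
\item[(A3)] $|\overline{\alpha}_1+\cdots+\overline{\alpha}_p|\geq1/K$.
\end{itemize}
None of these goes beyond \cite{WJJ}. There, (A1) is assumed together with independence of the $X_k$, and for matrices it describes one entry, decoded from the corresponding entries of the answers. Assumption (A2) covers the truncation of $X(\alpha_i)$ used in \cite{WJJ}. For bounded inputs it also covers the truncation of ${\bf F}_i{\bf G}_i$. Assumption (A3) is the part of the genericity in \cite{WJJ} that we need (see Section \ref{sec:generic}).

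\subsection{Converse: $\min(\nu_f,\nu_g)\geq p\nu$}\label{sec:main}
Put
\begin{align}
s=\alpha_1+\cdots+\alpha_p,\qquad \tau=(\nu_y-(p-1)\delta)^+.
\end{align}

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). There is a constant $c>0$, depending only on $p,K,\Delta$, such that every function $\hat X$ of $Y_{1:p}$ satisfies
\begin{align}
\mathbb{E}|X_{p-1}-\hat X|\geq c\,\big(|s|+B^{-\tau}\big).\label{eq:main}
\end{align}
If (A3) also holds and this error is $O(B^{-\nu})$ with $\nu>0$, then
\begin{align}
\nu&\leq\big(\min(\nu_y,p\delta)-(p-1)\delta\big)^+,\label{eq:tradeoff}\\
\min(\nu_f,\nu_g)&\geq\nu_y\geq p\nu.\label{eq:price}
\end{align}
\end{theorem}

The bounds \eqref{eq:tradeoff} and \eqref{eq:price} are the main result of \cite{WJJ}. They extend to randomized decoders, which are averages of deterministic ones.

Inequality \eqref{eq:main} is proved in Section \ref{sec:app}. The idea is to consider
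\begin{align}
D(x)=\prod_{i=1}^p(x-\alpha_i)-\sigma B^{-\tau}x^{p-1},\label{eq:D}
\end{align}
where $\sigma=1$ if $s\geq0$ and $\sigma=-1$ otherwise. At the points $\alpha_{1:p}$ the first term vanishes, and the second is at most of the order of the last downloaded digit. Adding a bounded multiple of $D(x)$ to $X(x)$ therefore barely changes the answers. Yet each unit of $D(x)$ moves $X_{p-1}$ by $|s|+B^{-\tau}$.

The rest of the theorem follows from \eqref{eq:main} by comparing exponents. Under (A3) we have $|s|\geq B^{-\delta}/K$, so an error of $O(B^{-\nu})$ forces $\nu\leq\delta$ and $\nu\leq\tau$. Together these are \eqref{eq:tradeoff}. Since $\nu>0$, they also give
\begin{align}
\nu_y\geq\nu+(p-1)\delta\geq p\nu,\label{eq:deduce}
\end{align}
and \eqref{eq:price} follows from (A2).

\section{Observations}\label{sec:obs}
\subsection{The Condition on the Evaluation Points}\label{sec:generic}
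The proof in \cite{WJJ} needs the determinant of the matrix with rows $(1,\alpha_i,\ldots,\alpha_i^{p-2},\alpha_i^p)$ to have its generic order. That determinant equals $s\prod_{i<j}(\alpha_j-\alpha_i)$, so a nonzero sum is already required there.

The condition cannot simply be deleted. Take $N=p=2$ and $\alpha_1=-\alpha_2=B^{-\delta}$. Then $(Y_1-Y_2)/(2\alpha_1)$ is within $KB^{\delta-\nu_y}$ of $X_1$. This achieves $\nu=\nu_y-\delta$, which exceeds $\nu_y/2$ when $\delta<\nu_y/2$.

However, the condition costs nothing if the $\overline{\alpha}_i$ are distinct constants and the code tolerates a straggler, i.e., $N>p$. The sums over $\{1,\ldots,p\}$ and $\{1,\ldots,p-1,p+1\}$ differ, so one of them is nonzero, and the user must be able to decode from that set.

\subsection{Matrices and Worst-Case Error}
Under the error criterion of \cite{AMD}, the two terms of \eqref{eq:D} can be realized by actual inputs. Neither (A1) nor (A2) is then needed.

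\begin{theorem}\label{thm:worst}
Fix any block dimensions, and let Server $i$ return any function of ${\bf F}_i{\bf G}_i$, with uploads as in \eqref{eq:upload}. Suppose a deterministic decoder recovers every entry of ${\bf UV}$ to within $\epsilon$ from Servers $1,\ldots,p$, whenever $\|{\bf U}\|_F,\|{\bf V}\|_F\leq1$. If (A3) holds and $\epsilon=O(B^{-\nu})$ with $\nu>0$, then $\min(\nu_f,\nu_g)\geq p\nu$.
\end{theorem}
\begin{proof}
Set all but the top left entry of each block to zero, so that $f$ and $g$ are scalar polynomials. Put $b=(1+K)^{-p}$. In each polynomial below, the absolute values of the coefficients sum to at most $1$, so the inputs are admissible. Two inputs that produce the same answers must have products within $2\epsilon$ of each other.

First take $f=b\prod_{i<p}(x-\alpha_i)$ and $g=b(x-\alpha_p)$. Each of the $p$ servers receives a zero factor, so the answers are those of the zero input. The desired product is $-b^2s$. Hence $2\epsilon\geq b^2|s|$, and $\nu\leq\delta$.

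Next take $f=tx^{p-1}$ and $g=1$, whose desired product is $t$. Let $t_0=bB^{-(\nu_f-(p-1)\delta)^+}$. For both $t=t_0$ and $t=t_0/2$ we have $|f(\alpha_i)|<B^{-\nu_f}$, and the sign of $f(\alpha_i)$ is the same for both. The uploads therefore coincide. Hence $2\epsilon\geq t_0/2$, and $\nu\leq(\nu_f-(p-1)\delta)^+$.

As in \eqref{eq:deduce}, these two bounds give $\nu_f\geq p\nu$. Exchanging $f$ and $g$ gives $\nu_g\geq p\nu$.
\end{proof}

\section{Numerical Example}\label{sec:num}
The experiment in \cite{WJJ} takes $p=3$, $B=10$, $\nu_f=\nu_g=\nu_y=\gamma$ and $\alpha_i=ia/3$, with scalar inputs $U_j,V_j$ that are i.i.d. uniform on $[0,1]$. The $X_k$ are then dependent, so the experiment lies outside the model of \cite{WJJ}.

It does satisfy (A1), for every $p$. Condition on $V_1$, the leading coefficient of $g$, and consider the map from the other $2p-1$ inputs to $X_{0:2p-2}$. Its Jacobian determinant $J$ is a polynomial in the inputs. This polynomial is nonzero, because at $f=1$, $g=x^{p-1}$ the derivative $(\dot f,\dot g)\mapsto x^{p-1}\dot f+\dot g$, with $\deg\dot g\leq p-2$, is invertible. Almost every $X(x)$ has at most $2^{2p-2}$ preimages, since $g$ is determined by $V_1$ and a subset of the complex roots of $X(x)$. Changing variables gives
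\begin{align*}
h(X_{0:2p-2})\geq h(X_{0:2p-2}\mid V_1)\geq\mathbb{E}\log|J|-(2p-2).
\end{align*}
The right side is finite, as the logarithm of the modulus of a nonzero polynomial is integrable over a cube.

With $a=10^{-\delta}$, the bound \eqref{eq:main} now reads
\begin{align*}
\mathbb{E}|X_2-\hat X|\geq c\,\big(2a+\min(1,10^{-\gamma}/a^2)\big).
\end{align*}
For $\gamma=12$ the right side is smallest at $a=10^{-4}$, which is the best value reported in \cite{WJJ}. Only the shape of the bound should be compared with the experiment, since we have not optimized $c$.

\section{Conclusion}
The factor $p$ in the upload precision of AMD codes comes from one direction in coefficient space that the responding servers can hardly see. The scope of this argument has limits. Theorem \ref{thm:main}, like the result of \cite{WJJ}, concerns a scalar answer polynomial and downloads no more precise than uploads. Theorem \ref{thm:worst} lifts both restrictions, but only for worst-case error. Neither theorem bounds the mean error of a decoder that combines different entries of matrix-valued answers, and neither addresses encodings other than MatDot.

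\section{Appendix}\label{sec:app}
We prove \eqref{eq:main}. Write $\epsilon=\mathbb{E}|X_{p-1}-\hat X|$. In this section, $O(\cdot)$ hides constants that depend only on $p$ and $K$. Besides the basic rules for entropy, we use two maximum entropy bounds \cite{CT}. A random vector in $[-L,L]^n$ has differential entropy at most $n\log(2L)$, and a real random variable $Z$ with a density has $h(Z)\leq\log(2e\,\mathbb{E}|Z|)$.

The polynomial $D(x)$ in \eqref{eq:D} is monic of degree $p\leq2p-2$, and its coefficients are $O(1)$. Since $\tau+(p-1)\delta\geq\nu_y$, it satisfies
\begin{align}
|D(\alpha_i)|&=B^{-\tau}|\alpha_i|^{p-1}=O(B^{-\nu_y}),\quad 1\leq i\leq p,\label{eq:small}\\
|D_{p-1}|&=|s+\sigma B^{-\tau}|=|s|+B^{-\tau}.\label{eq:large}
\end{align}
Let a genie reveal
\begin{align}
W(x)=X(x)-X_pD(x).
\end{align}
Then $W_p=0$, and we write $W$ for the vector of the other $2p-2$ coefficients. We need three facts.

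\emph{(i) The genie leaves $X_p$ uncertain.} The map $X_{0:2p-2}\mapsto(W,X_p)$ subtracts multiples of one coordinate from the others, so it preserves volume and $h(W,X_p)\geq\Delta$. The entries of $W$ are $O(1)$, so $h(W)\leq O(1)$.

\emph{(ii) The answers add only $O(1)$ bits.} By (A2), \eqref{eq:small} and $|X_p|\leq K$, the answer $Y_i$ lies within $O(B^{-\nu_y})$ of $W(\alpha_i)$. It is also a multiple of $B^{-\nu_y}$. Given $W$, it therefore has $O(1)$ possible values, and $H(Y_{1:p}\mid W)\leq O(1)$.

\emph{(iii) A good decoder determines $X_p$ accurately.} Since $X_{p-1}=W_{p-1}+D_{p-1}X_p$, the variable $Z=(X_{p-1}-\hat X)/D_{p-1}$ differs from $X_p$ by a function of $(W,Y_{1:p})$. Hence
\begin{align*}
h(X_p\mid W,Y_{1:p})=h(Z\mid W,Y_{1:p})\leq h(Z)\leq\log\frac{2e\,\epsilon}{|D_{p-1}|}.
\end{align*}

The chain rule combines the three facts:
\begin{align}
\Delta&\leq h(W)+h(X_p\mid W)\notag\\
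&=h(W)+I(X_p;Y_{1:p}\mid W)+h(X_p\mid W,Y_{1:p})\notag\\
&\leq O(1)+\log\frac{\epsilon}{|D_{p-1}|},
\end{align}
where the last step uses $I(X_p;Y_{1:p}\mid W)\leq H(Y_{1:p}\mid W)$. Thus $\epsilon\geq c\,|D_{p-1}|$ for a constant $c>0$ depending only on $p,K,\Delta$. By \eqref{eq:large}, this is \eqref{eq:main}. \hfill$\square$

\end{document}
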